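# A Tight Convergence Rate for Belief Roadmaps of a Self-Localizing Robot among Independent Uncertain Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— A roadmap planner chooses its waypoints before the robot moves. An optimal POMDP policy may change its whole route after any observation, using everything it has learned about the map. This paper determines how much the roadmap loses. We consider a holonomic robot with bounded additive motion noise, noisy sensors of limited range, independent map features, and undiscounted step costs in $[1,C]$. Every roadmap edge is a POMDP of horizon $\ell$, solved under the prior map. If each sensing action also reveals the robot's position, the best route to a goal at distance at least $\ell$ is within a factor $1+O(\sqrt{\log\ell/\ell})$ of the optimal policy. The bound is independent of the trip length and the number of features, and it holds for continuous states, controls, and observations. A planar example shows that the rate is tight, including the logarithm. For general local sensors we prove the rate $O((\log^2\ell/\ell)^{1/3})$, provided that the position and raw readings can be obtained at bounded cost.**

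## I. Introduction

A robot crossing a harbor drifts from its commanded course, measures its surroundings with error, and carries a chart that is only roughly right. Kurniawati, Bandyopadhyay, and Patrikalakis [13] model this task as a Partially Observable Markov Decision Process (POMDP) whose state contains both the robot's configuration and the map. Their planner, Guided Cluster Sampling (GCS), uses roadmaps to cope with the dimension of the map and the length of the horizon. Its convergence bound, however, requires a dense sample of beliefs, and so does not explain why roadmaps should remove either difficulty.

This paper asks how good a roadmap is on its own. We join nearby milestones by short-horizon POMDP policies and follow a shortest route through the resulting graph. The robot never changes this route, and it erases its memory at every waypoint.

There are three reasons to expect this planner to perform badly. First, it throws away the map it has learned. The map is static, so old observations do not expire, and the optimal policy may return to use them. Second, it cannot take advantage of luck. The optimal policy can follow noise and favorable terrain wherever they lead. Third, these losses recur at every waypoint, and no discount factor suppresses them.

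We show that the total loss is nevertheless small for a holonomic robot with bounded additive noise, local sensing, independent features, and a bounded ratio between step costs. When sensing localizes the robot, the worst-case relative loss with edges of horizon $\ell$ is $\Theta(\sqrt{\log\ell/\ell})$ (Theorems 2 and 3). Global planning to accuracy $\varepsilon$ therefore reduces to a shortest path computation and local POMDPs of horizon $O(\varepsilon^{-2}\log(1/\varepsilon))$, however large the map is. When sensing does not localize the robot, but exact localization is available at bounded cost, the roadmap still converges at a polynomial rate (Theorem 4).

The main tool is a bound on the value of the map behind the robot. Replacing the belief about all of that part of the map changes the optimal cost by at most a constant (Theorem 1).

## II. Related Work and Background

### A. Roadmaps under uncertainty

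Asymptotic optimality of roadmaps is well understood without uncertainty [11]. The Belief Roadmap [16] and FIRM [1] handle motion and sensing noise on a known map. Resetting the belief at each node, so that edge costs add, is the idea behind FIRM. BURM [7] handles an uncertain map with open-loop paths.

Asymptotically optimal tree planners exist for Gaussian beliefs [9] and for a finite list of world hypotheses [5]. These results let the number of samples grow while retaining the relevant belief information. We know of no published bound that compares a fixed route with the optimal policy of a robot that learns its map.

### B. Approximating POMDPs

The bound in [13] depends on the spacing of the sampled beliefs and diverges as the discount factor tends to one. Finite approximations of discounted active SLAM are shown to converge in [8], by quantizing beliefs over the joint space of poses and maps. Quasi-polynomial planners exist for observable [6] and decodable [4] POMDPs. They need every observation to be informative about the whole state, which a local sensor is not.

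### C. Paths in random environments

Shortest paths with recourse [15] and the Canadian traveller problem [14] model a traveller who learns costs on arrival. In first-passage percolation, the traveller sees all costs in advance. There, martingale concentration [12] leads to near-additivity of the expected distance [2, 18]. Tessera's theorem that this distance is approximately geodesic [18] is the closest analogue of Theorem 2.

From that literature we take the step from concentration to fixed waypoints by a union bound. Its arguments use the fact that a piece of a path is again a path. This fails for policies, because a later piece depends on what earlier pieces observed. Cutting trajectories at record levels follows the regeneration method of [17], and the shifted tiling in Theorem 4 follows [10].

## III. POMDP Formulation

The robot moves in $\mathbb R^d$, and $|\cdot|$ is the maximum norm. The map $e=(e_f)$ has finitely many features, each taking values in a Borel space. Each feature has a known anchor point, such as the nominal position of an obstacle vertex. Distance to a feature means distance to its anchor.

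**Definition 1** *A POMDP is local with parameters $(C,r,d)$ when the following hold.*

1) *The map is static, and its prior $\mu$ is a product over features.*
2) *An action is a control $u$, $|u|\le1$, together with one of finitely many sensing modes. It moves the robot from $x$ to $x'=x+u+N$. The noises are i.i.d., independent of the map, and satisfy $|N|\le1/2$.*
3) *Each feature $f$ within $r$ of $x'$ then produces an independent reading, whose law depends on $f$, $e_f$, $x'$, and the mode. The robot observes $x'$ and the readings through an arbitrary noisy channel determined by the mode.*
4) *Every mode has a localizing version, which displays $x'$ and the same readings directly.*
5) *The cost $c(x,a,e)$ of action $a$ lies in $[1,C]$ and depends only on features within $r$ of $x$. Costs are not observed.*

**Definition 2** *A local POMDP is self-localizing when every mode is either localizing or blind. A blind mode displays nothing.*

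A self-localizing robot still has all three kinds of uncertainty. It may travel by dead reckoning for as long as it likes, and its readings need never determine a feature.

Additive motion noise, limited sensor range, and the treatment of collisions as a penalty all follow [13]. A stop-and-go sensing action is merged here with the control before it. Unlike [13], we do not discount, we take the goal to be known, and we assume that exact localization is possible. We need no continuity of the costs or the sensors.

The robot starts at a known position $x$. It *arrives* at $y$ when it stops, at the start or after a localizing action, within distance $1$ of $y$. Let $V(x,y;\mu)$ be the infimum of the expected cost over all randomized, history-dependent policies that arrive at $y$ almost surely. We omit $\mu$ when it is the prior.

All data are Borel and policies are universally measurable. We use the standard facts that such a problem reduces to one on beliefs, that its value satisfies the Bellman equation, and that measurable $\varepsilon$-optimal policies exist [3, Ch. 9–10].

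## IV. Overview of the Roadmap Planner

Given a start $x$, a goal $g$, and an integer horizon $\ell$, the planner has four steps.

1) Choose any set of milestones that contains $x$ and $g$ and comes within $\sqrt\ell$ of every point.
2) Give the edge $(y,y')$ the weight $4C+w(y,y')$. Here $w(y,y')$ is the infimum of the expected cost, *under the prior*, of a policy from $y$ that arrives at $y'$ within $\ell$ steps.
3) Find a shortest route from $x$ to $g$. Let $W_\ell(x,g)$ be the infimum of the route weights.
4) Execute the edge policies in order, each with an empty memory.

An edge involves only the features within $3\ell/2+r$ of its tail. The charge $4C$ pays for starting the next policy as though the robot were exactly at the milestone (Lemma 1).

The route does not depend on the map, so expected edge costs add even when edges share features. The planner therefore achieves expected cost $W_\ell(x,g)$ or less, up to the accuracy of its edge solver.

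## V. The Value of the Map Behind the Robot

GCS partitions the belief space by the marginal distribution of the map. We show that a very large family of these marginals have almost the same value.

**Definition 3** *Fix a goal $g$ and a product prior $\mu$, and let $\phi=V(\cdot,g;\mu)$. A product measure $\nu$ is an $h$-modification of $\mu$ when it differs from $\mu$ only on features within $r$ of some point of $\{\phi\ge h\}$.*

When $h=\phi(x)$, the modified region contains everything that is at least as far from the goal as $x$, measured in expected cost. We state the theorem on a flat torus $\mathbb R^d/R\mathbb Z^d$, which is all that the later results need.

**Theorem 1** *There is $K=K(C,r,d)$ such that in every self-localizing POMDP on a torus of any size, for all $x$, $g$, product priors $\mu$, and $\phi(x)$-modifications $\nu$,*
$$|V(x,g;\nu)-V(x,g;\mu)|\le K.$$

All proofs are in the Appendix.

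A direct argument is circular. The value of old information is at most $C$ times the time spent revisiting old places, and that time is in turn bounded by the value of old information. We break the circle by a continuity argument in the costs. When all costs equal $1$, the map is irrelevant. If the theorem holds for one cost function, then for a slightly larger one the optimal policy can spend only a small fraction of its time on revisits. This turns the circular inequality into a contraction. The permitted increase in cost does not depend on the constant obtained so far, so finitely many increases suffice.

## VI. Approximation Bounds

Our main result bounds the combined loss from fixing the route and erasing the memory.

**Theorem 2** *There is $K=K(C,r,d)$ such that in every self-localizing POMDP, whenever $|x-g|\ge\ell\ge K$,*
$$V(x,g)\le W_\ell(x,g)\le\Big(1+K\sqrt{\tfrac{\log\ell}{\ell}}\Big)V(x,g).$$

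No choice of milestones or edge policies gives a better worst-case rate.

**Theorem 3** *There is $c_0>0$ such that for every large $\ell$ there is a planar self-localizing POMDP with $C=2$ and $|x-g|=5\ell$ with the following property. Every policy that goes from $x$ to $g$ by arriving in turn at predetermined waypoints, at most $2\ell$ apart, has expected cost at least*
$$\Big(1+c_0\sqrt{\tfrac{\log\ell}{\ell}}\Big)V(x,g).$$
*In particular, $W_\ell(x,g)$ is at least this large.*

The example has no uncertain features. So an uncertain map and dead reckoning change only the constant in the worst-case rate.

For general sensors, an unknown position correlates the features in the posterior, as in SLAM. Occasional localization confines these correlations to small regions.

**Theorem 4** *There is $K=K(C,r,d)$ such that in every local POMDP, whenever $|x-g|\ge\ell\ge K$,*
$$V(x,g)\le W_\ell(x,g)\le\Big(1+K\big(\tfrac{\log^2\ell}{\ell}\big)^{1/3}\Big)V(x,g).$$

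## VII. Conclusion

In a local POMDP, a near-optimal robot needs to adapt only locally. Its route can be chosen from the prior map, and it need not carry a learned map from one edge to the next. For a self-localizing robot, the worst-case relative price of doing so is $\Theta(\sqrt{\log\ell/\ell})$.

The constants from our proof are very large, and we do not address the cost of solving a single edge. For general sensors, the true exponent lies between $1/3$ and $1/2$. Our results do not cover robots that can never localize exactly, or uncertain obstacles that physically block motion.

## Appendix

Throughout, $K$ is a constant that depends only on $(C,r,d)$ and may change from line to line. Let $L=2C$. The position at time $t$ is $X_t$, and the policy stops at time $T$. All processes are frozen after $T$.

An *epoch* is time $0$ or a time just after a localizing action. In a self-localizing POMDP nothing is observed between epochs. So at each epoch the policy chooses a whole *stretch*: a sequence of blind actions followed by one localizing action.

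### A. Proof of Theorem 1

We first record the properties of the model that the proof uses.

**Lemma 1** *Part (a) holds in every local POMDP, and parts (b) and (c) in every self-localizing one.*

*(a) A policy designed for the start $x'$ can be run from a known position $x$ with at most $2|x-x'|+1$ extra steps and extra cost at most $L(|x-x'|+1)$. Moving either endpoint of $V$ by a distance $\rho$ changes it by at most $L(\rho+1)$. Moreover,*
$$V(x,g;\mu)\le V(x,y;\mu)+V(y,g;\mu)+2L.\tag{1}$$

*(b) Under a product prior $\nu$, the law $\nu_t$ of the map given all positions and observations up to time $t$ is a product. It changes only at epochs, and only on features within $r$ of the current position.*

*(c) Let product measures $\mu,\nu$ differ only on a set $A$ of features. The trajectory law of any policy under $\nu$ can be reproduced by a policy under $\mu$. The extra expected cost is at most $C-1$ times the expected number of steps that start within $r$ of $A$.*

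Proof of Lemma 1. (a) Localizing steps aimed at a point bring the robot at least $1/2$ closer each time, until it is within distance $1$. They can then keep it there. We call this *steering*.

Let $u$ be the policy's first control. Steer to within $1$ of $x'+u$, and aim exactly at $x'+u$ using the policy's first mode. The new position is $x'+u+N$. From then on, given the map, the run has the same law as a run from $x'$. If the policy stops at once, steer to its target instead. A change of target is handled by steering after arrival.

For (1), run two policies in succession, the second with an empty memory, and average over the map.

(b) Motion is independent of the map, and readings taken at a known position are independent across features.

(c) Draw private copies of the features in $A$ from $\nu$. At each localizing action, replace the readings of these features by simulated readings of the copies. The policy then runs in a map with law $\nu$. Its true and simulated costs differ only at steps that start within $r$ of $A$. □

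We now work in a self-localizing POMDP on a torus. Let $\Delta$ be the larger of $1$ and the supremum of the differences in Theorem 1, taken over all $x,g,\mu,\nu$. It is finite because $V$ is bounded on a torus. When the goal is fixed, we write $V(x;\nu)$ for $V(x,g;\nu)$.

**Lemma 2** *(a) If $\nu$ is an $h$-modification of $\mu$ and $\phi(x)\ge h$, then $V(x;\nu)\ge h-K\Delta$.*

*(b) If $\mu$ and $\nu$ differ only within distance $\rho$ of $x$, then $|V(x;\nu)-V(x;\mu)|\le K(\rho+\Delta)$.*

Proof of Lemma 2. (a) Assume $h>0$. Every policy that arrives at $g$ has a first time $t$ with $\phi(X_t)<h$. One step changes $\phi$ by at most $3L$, so $\phi(X_t)\ge h-3L$. The posterior $\nu_t$ is a $\phi(X_t)$-modification of $\mu$. Given the past, the rest of the run is a policy from $X_t$. Its expected cost is therefore at least $V(X_t;\nu_t)\ge h-3L-\Delta$.

(b) Apply (a) with $h=\phi(x)-L(\rho+1)$. Then exchange $\mu$ and $\nu$. □

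Consider a policy that stops almost surely at an epoch, run under a product prior $\nu$. Let $\tau_0<\tau_1<\cdots$ be its epochs. Let $\mathcal G_i$ contain the history up to $\tau_i$ and the choice of the next stretch. Replace the cost of each step in that stretch by its expectation given $\mathcal G_i$, and let $J_t$ be the sum of these costs before time $t$. Then $J_t$ has the same mean as the true accumulated cost, and it increases by between $1$ and $C$ per step. Define
$$Z_t=J_t+V(X_t,g;\nu_t).$$

By the Bellman equation, the *regret* $\gamma_i=E[Z_{\tau_{i+1}}-Z_{\tau_i}\mid\mathcal G_i]$ is nonnegative. Call a policy *greedy* if $\gamma_i\le2^{-i-1}$ for all $i$ and it stops at the first epoch within $1$ of $g$. Greedy policies exist and have expected cost at most $V+1$. Their continuations from an epoch are greedy.

**Lemma 3** *For every such policy, every $n\ge1$, and every $\lambda>0$,*
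$$P(Z_t<Z_v-\lambda\text{ for some }v\le t\le n)\le Ke^{-\lambda^2/(K\Delta^2n)}.\tag{2}$$
*For a greedy policy and $n\ge\Delta$,*
$$P\big(\max_{t\le n}|Z_t-Z_0|>\lambda\big)\le Ke^{-\lambda^2/(K\Delta n)}.\tag{3}$$

Proof of Lemma 3. We use the maximal Azuma inequality: a martingale with $n$ increments bounded by $\beta$ deviates by more than $\lambda$ with probability at most $2e^{-\lambda^2/(2n\beta^2)}$.

Write $Z_{\tau_{i+1}}-Z_{\tau_i}=\gamma_i+\xi_i+\eta_i$. Here $\xi_i$ and $\eta_i$ are obtained by subtracting conditional means given $\mathcal G_i$ from
$$V(X_{\tau_{i+1}};\nu_{\tau_i})\quad\text{and}\quad V(X_{\tau_{i+1}};\nu_{\tau_{i+1}})-V(X_{\tau_{i+1}};\nu_{\tau_i}),$$
respectively.

Reveal the noises of a stretch one at a time. Changing one noise moves the endpoint by at most $1$. So $\xi_i$ is a sum of $\tau_{i+1}-\tau_i$ martingale differences, each bounded by $2L$. The partial sums of $\xi_i$ over stretches completed by time $n$ therefore have tail $2e^{-\lambda^2/(Kn)}$. By Lemma 2(b), $|\eta_i|\le K\Delta$, so the partial sums of $\eta_i$ have the tail in (2).

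For a greedy policy we can improve the last bound. Between two epochs at most $\lceil\Delta\rceil$ steps apart, $Z$ changes by at most $K\Delta$, by Lemmas 1(a) and 2(b). The sums of $\gamma_i$ and $\xi_i$ between them are at most $K\Delta$ in absolute value. Hence so is the sum of $\eta_i$. Sample the $\eta$-martingale at the first epoch at or after each multiple of $\lceil\Delta\rceil$. The sampled martingale has $O(n/\Delta)$ increments, each at most $K\Delta$, and intermediate values are within $K\Delta$ of a sample. This gives the tail in (3).

It remains to treat times between epochs. For $\tau_i\le t<\tau_{i+1}$, let $\bar Z_t=E[Z_t\mid\mathcal G_i]$. Let $S$ be the largest norm of a partial sum of the first $n$ centered noises. By Lemma 1(a), $|Z_t-\bar Z_t|\le K(S+\sqrt n)$ for $t\le n$. Also, $S$ has tail $Ke^{-\lambda^2/(Kn)}$.

For $\tau_i\le v\le t<\tau_{i+1}$ we have
$$\bar Z_v\le Z_{\tau_i}+\gamma_i,\qquad \bar Z_v\le\bar Z_t+C.$$
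The first inequality holds because a robot that is told $X_v$ can finish the stretch. The second holds because it can follow the stretch up to time $t$, make the last action localizing, and ignore the readings.

So if $v\le t$ lie in stretches $i\le j$, then
$$\bar Z_t-\bar Z_v\ge\sum_{i\le i'<j}(\xi_{i'}+\eta_{i'})-C.$$
This proves (2). For a greedy policy, $|\bar Z_t-Z_{\tau_i}|\le C$ within stretch $i$, and $\sum_i\gamma_i\le1$. This proves (3). □

Next we measure revisits. Fix a set $U$ containing the start. The *age* $\alpha_t$ of a time $t<T$ is defined as follows.

- If $X_t$ is within $2r$ of a point of $U$, then $\alpha_t=t$.
- Otherwise, $\alpha_t=t-\tau$ for the earliest epoch $\tau\le t$ with $|X_\tau-X_t|\le2r$.

If neither case applies, or if $t\ge T$, put $\alpha_t=0$.

**Lemma 4** *Let $h=\phi(x)$ and $U=\{\phi\ge h\}$, and let $\nu$ be an $h$-modification of $\mu$. A greedy policy from $x$ under $\nu$ satisfies $P(\alpha_t\ge z)\le Ke^{-z/(K\Delta)}$ for all $t$ and $z$.*

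Proof of Lemma 4. We may assume that $z/\Delta$ exceeds a large constant. Let $m_t$ be the minimum of $\phi(X_\tau)$ over epochs $\tau\le t$. Call an epoch $\tau$ a *record* if $\phi(X_\tau)=m_\tau$. Since $\nu_t$ is an $m_t$-modification of $\mu$, every record satisfies $Z_\tau\le J_\tau+m_\tau+\Delta$.

Suppose $\alpha_t\ge z$, and put $v=t-\alpha_t$. Then $\phi(X_t)\ge m_v-K\ge m_t-K$. Lemma 2(a) gives $Z_t\ge J_t+m_t-K\Delta$.

If $m_t\ge m_v-z/2$, let $\tau$ be the last record up to time $v$. Otherwise, let $\tau$ be the last record up to time $t$; in this case $\phi(X_t)-\phi(X_\tau)\ge z/2-K$. In both cases $t-\tau\ge z/K$ and
$$Z_t-Z_\tau\ge(t-\tau)/2-K\Delta\ge(t-\tau)/4.$$

Suppose $2^{j-1}<t-\tau\le2^j$. Starting from the first epoch at or after $t-2^j$, the process $Z$ then deviates by more than $2^j/16$ within $2^j$ steps. By (3), this has probability at most $Ke^{-2^j/(K\Delta)}$. Sum over all $j$ with $2^j\ge z/K$. □

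The next lemma shows that no policy reaches any point much more cheaply than a robot that aims for it. It also shows that old revisits add to the cost.

**Lemma 5** *Let $x\in U$, and let the product measure $\nu$ differ from $\mu$ only within $r$ of points of $U$. For $n\ge2$, put $z=\lceil K\Delta\sqrt{n\log n}\rceil$ with $K$ sufficiently large, and let $O_t=\#\{v<t:\alpha_v\ge z\}$. For every policy from $x$ under $\nu$ that stops almost surely at an epoch, with probability at least $1-1/n$,*
$$J_t\ge\inf_{x'\in U}V(x',X_t;\mu)+O_t/K-z\qquad\text{for all }t\le n.$$

Proof of Lemma 5. Take a $1$-net of the ball of radius $2n$ around $x$, with at most $Kn^d$ points. Apply (2) with each net point as the goal and $\lambda=K\Delta\sqrt{n\log n}$. With probability at least $1-1/n$, none of these processes $Z$ falls by more than $\lambda$ up to time $n$. We work on this event.

Given $t$, choose a net point $y$ within $1$ of $X_t$. Define
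$$\psi=V(\cdot,y;\mu),\qquad m_v=\min\Big(\inf_U\psi,\ \min_{v'\le v}\psi(X_{v'})\Big),\qquad F_v=J_v+m_v.$$
For the goal $y$, Lemma 2(a) gives $Z_v\ge F_v-K\Delta$ at all times. At times when $m$ decreases, $Z_v\le F_v+\Delta$. At all other times $F$ does not decrease. Hence $F$ never falls by more than $\lambda'=\lambda+K\Delta$.

Suppose $\alpha_v\ge z$, so that $\psi(X_v)\ge m_{v-z}-K$. If $m_v\ge m_{v-z}-z/2$, then $F_v-F_{v-z}\ge z/2$. Otherwise $\psi(X_v)-m_v\ge z/2-K$, so $m$ has been constant for the last $z/K_1$ steps, for a constant $K_1=K_1(C,r,d)\ge2$. In both cases
$$F_v-F_{v-z}\ge z/K_1-\lambda'.$$

Among the intervals $[v-z,v]$ with $v<t$ and $\alpha_v\ge z$, at least $O_t/z$ have disjoint interiors. On each remaining part of $[0,t]$, the function $F$ falls by at most $\lambda'$. Taking $z\ge4K_1\lambda'$ gives
$$F_t-F_0\ge O_t/(2K_1)-\lambda'.$$
Finally, $F_t=J_t$ and $F_0=\inf_U\psi\ge\inf_{x'\in U}V(x',X_t;\mu)-2L$. □

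We can now prove the contraction.

**Lemma 6** *There is $\kappa=\kappa(C,r,d)>0$ with the following property. Suppose two POMDPs differ only in their costs, which lie in $[1,C]$ and satisfy $c'\le c\le(1+\kappa)c'$. Then their constants satisfy $\Delta\le K(\Delta')^3$.*

Proof of Lemma 6. Let $B\ge2$ be a constant to be chosen at the end. Until then, $K$ does not depend on $B$. Put $\kappa=B^{-2}$ and $n=\lceil B\Delta\rceil$.

Fix $x,g,\mu$, let $h=\phi(x)$ and $U=\{\phi\ge h\}$, and let $\nu$ be an $h$-modification. Run a greedy policy under $\nu$. All of these refer to the cost $c$. We estimate
$$G_t=J_t+\phi(X_t)-h$$
from both sides.

*Lower estimate.* Apply Lemma 5 to this policy, with the cost $c'$ and horizon $3n$. Its threshold satisfies $z\le K\Delta'\sqrt{n\log n}$. Let $V'$ be the value for $c'$. For $x'\in U$ and $t\le3n$, inequality (1) and the bound $h-\phi(X_t)\le Kn$ give
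$$V'(x',X_t;\mu)\ge\frac{V(x',X_t;\mu)}{1+\kappa}\ge h-\phi(X_t)-2L-K\kappa n.$$
We have $c\ge c'$, and both $|G_t|$ and $O_t$ are at most $Kn$ on the exceptional event. Therefore
$$EG_t\ge EO_t/K-K(z+\Delta/B)\qquad(t\le3n).\tag{4}$$

*Upper estimate.* Let $H_t$ be the number of times $v\in[t,T)$ with $\alpha_v\ge v-t$. These include every step from time $t$ on that starts within $r$ of a feature where $\nu_t$ differs from $\mu$. Condition on the run up to time $t$, and apply Lemma 1(c) to the rest of the policy. This gives
$$EG_t\le V(x;\nu)-h+1+C\,EH_t.\tag{5}$$

By Lemma 4, $EH_t\le K\Delta$. Also $V(x;\nu)-h\le\Delta$. So (4) and (5) at $t=3n$ imply
$$EO_{3n}\le K(\Delta+z).\tag{6}$$

*A good time to cut.* Average $H_t$ over $n\le t<2n$. A time $v<3n$ is counted for at most $\alpha_v+1$ values of $t$, and
$$\alpha_v\le z+\sqrt B\Delta\,\mathbf 1\{\alpha_v\ge z\}+\alpha_v\mathbf 1\{\alpha_v>\sqrt B\Delta\}.$$
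A time $v\ge3n$ is counted only if $\alpha_v>v-2n$. By Lemma 4 and (6), some $t\in[n,2n)$ therefore satisfies
$$EH_t\le Kz+\frac{\sqrt B\Delta}{n}EO_{3n}+K\Delta e^{-\sqrt B/K}\le K\theta,\qquad\theta=z+\frac{\Delta}{\sqrt B}.$$
At this $t$, (4) and (5) give
$$EO_t/K\le V(x;\nu)-h+K\theta.\tag{7}$$

*Conclusion.* Since $O_t\ge0$, (7) shows that $V(x;\nu)\ge h-K\theta$.

For the other direction, take $\nu=\mu$ in (7), which gives $EO_t\le K\theta$. The greedy policy under $\mu$ thus spends an expected time of at most $z+EO_t+EH_t\le K\theta$ within $2r$ of $U$. By Lemma 1(c), every $h$-modification $\nu$ has $V(x;\nu)\le h+K\theta$.

Taking the supremum gives $\Delta\le K(z+\Delta/\sqrt B)$. Choose $B$ so that $K/\sqrt B\le1/2$. This choice does not depend on $\Delta'$. Since $\Delta$ is finite, we obtain $\Delta\le K\Delta'\sqrt{\Delta\log(2\Delta)}$, and the claim follows. □

Now we prove Theorem 1. Let $c_j=\min(c,(1+\kappa)^j)$. For $j=0$ all costs equal $1$, so Lemma 1(c) shows that $V$ does not depend on the prior, and $\Delta=1$. Consecutive cost functions satisfy the hypothesis of Lemma 6. After $\lceil\log C/\log(1+\kappa)\rceil$ applications we reach $c$. □

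### B. Proof of Theorem 2

**Lemma 7** *In a self-localizing POMDP on a torus, let $\ell\ge K$. There are points $x=y_0,\dots,y_k=g$, with $k\le1+KV(x,g)/\ell$, and policies from $y_{i-1}$ that arrive at $y_i$ within $\ell/2$ steps. Their expected costs under the prior sum to at most $V(x,g)+Kk\sqrt{\ell\log\ell}$.*

Proof of Lemma 7. By Theorem 1, $\Delta\le K$. Let $n$ be a sufficiently small constant fraction of $\ell$.

Suppose $|x-g|>2n+1$, and run a greedy policy under $\mu$. It cannot stop within $n$ steps, so $J_n\ge n$. By (5) and Lemma 4,
$$E[J_n+\phi(X_n)-\phi(x)]\le K.$$
By Lemma 5 with $U=\{x\}$, the event $V(x,X_n)\le J_n+K\sqrt{n\log n}$ has probability at least $1-1/n$. The quantity inside the expectation has absolute value at most $Kn$, so its conditional mean on this event is also at most $K$. Some outcome $y_1=X_n$ therefore satisfies
$$V(x,y_1)+\phi(y_1)\le\phi(x)+K\sqrt{n\log n},\qquad\phi(y_1)\le\phi(x)-n/2.$$

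Repeat from $y_1$, again under the prior, until the current point is within $2n+1$ of $g$. Then append $g$. This gives $k\le1+2\phi(x)/n$ and
$$\sum_iV(y_{i-1},y_i)\le\phi(x)+Kk\sqrt{n\log n}.$$

It remains to bound the horizons. Each term in the sum is at most $n'=\lceil L(2n+2)\rceil$. A greedy policy for that term which is still running at time $2n'$ has $Z_{2n'}-Z_0\ge n'$. By (3), this has probability at most $Ke^{-n/K}$. In that case, localize and steer to the target. This adds at most $K$ to the expected cost and limits the horizon to $Kn\le\ell/2$. □

We now pass from $\mathbb R^d$ to a torus. Take a policy from $x$ to $g$ with expected cost at most $V(x,g)+1$. Its duration satisfies $tP(T>t)\to0$. Interrupting it at a large time and steering to $g$ gives a policy of bounded horizon and expected cost at most $V(x,g)+2$.

Wrap a very large cube around $x$ into a torus, with cost $C$ and trivial readings near its faces. The torus value is at most $V(x,g)+2$. The policies of Lemma 7 stay within $K(V(x,g)+\ell)$ of $x$, so they are valid in $\mathbb R^d$.

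Move each intermediate $y_i$ to a milestone within $\sqrt\ell$. By Lemma 1(a), this adds $O(\sqrt\ell)$ steps and cost per edge, so the horizons remain at most $\ell$. Since $|x-g|\ge\ell$, we have $V(x,g)\ge\ell/2$ and hence $k\le KV(x,g)/\ell$. This proves the upper bound. The inequality $V\le W_\ell$ follows from (1), because $2L=4C$. □

### C. Proof of Theorem 3

In the example, noise selects one of $2^k$ equally good lanes through $k$ successive forks. A fixed waypoint forces the robot to override about half of these selections.

*The instance.* Let
$$k=\lfloor\tfrac18\log_2\ell\rfloor,\quad n=\lfloor\ell/(2k)\rfloor,\quad b=\lceil\ell^{3/4}\rceil,\quad b_j=2^{k-j}b.$$
For large $\ell$ we have $b_0\le n/4$. A *$j$-cell* is an interval $[2ib_j,2(i+1)b_j)$ with $i\in\mathbb Z$. The center of a $(j-1)$-cell is an endpoint of $j$-cells.

Write positions as $(p,q)$. The only mode is localizing, and the noise is $(0,\pm1/2)$ with equal probabilities. The start is $(0,b_0)$ and the goal is $(5\ell,b_0)$. *Cheap* controls cost $1$, and all others cost $2$. For $j=1,\dots,k$:

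- In the *drift strip* $(2j-2)n\le p<(2j-1)n$, the cheap control is $(1,0)$.
- In the *sorting strip* $(2j-1)n\le p<2jn$, the cheap control is $(1,v)$. Here $v$ is the displacement from $q$ to the center of its $j$-cell, clipped to $[-1,1]$.

The first drift strip extends to all $p<0$, and the last sorting strip extends to $p<4\ell$. For $p\ge4\ell$, every control is cheap.

Following the cheap controls brings the robot to $p=4\ell$ with $|q-b_0|\le kn/2+b_0+k\le\ell/3$. This offset can be corrected during the last $\ell$ steps, so $V(x,g)\le5\ell$. Any policy pays at least $5\ell-1+D$, where $D$ is its number of expensive steps. It suffices to show that $ED=\Omega(k\sqrt n)$, since $k\sqrt n=\Theta(\sqrt{\ell\log\ell})$.

*Periods.* Some waypoint $(p^*,q^*)$ has $\ell+1\le p^*\le3\ell+1$. Let $I_j$ be the $j$-cell containing $q^*$. Divide the run into periods $1,\dots,2k$ at the first entries into the strips. The last period ends on arrival at this waypoint. Every period lasts at least $n$ steps.

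Let $D_i$ be the number of expensive steps in period $i$, with $D_0=0$. Let $S_j$ be the sum of the first $n$ lateral noises in the $j$th drift period. The $S_j$ are i.i.d.

Suppose that $D\le b/100$ and $|S_j|\le b/4$ for all $j$. Then the robot cannot reach $p\ge4\ell$ before the waypoint, because returning would need too many expensive steps. Call a step *regular* if it is cheap and starts in the strip of its period. Each expensive step accounts for at most one cheap step to the left of that strip. So period $i$ has at most $2D_i$ irregular steps. We use three facts.

1) A drift period $i=2j-1$ lasts at most $n+2D_i$ steps. It therefore changes $q$ by $S_j$, up to an error of $3D_i$.
2) A sorting period $i=2j$ ends within $1/2+3D_i$ of the center of a $j$-cell. To see this, consider the excess over $1/2$ of the distance to the nearest center. It starts below $n/4$. Each of at least $n/2$ regular steps lowers it by $1/2$ or to zero, and each irregular step raises it by at most $3/2$.
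3) Regular steps in the $j$th and later sorting periods do not decrease $\min(\operatorname{dist}(q,I_j),b/2)$.

*Every fork is forced.* We claim that the $j$th sorting period ends in $I_j$. Otherwise, by fact 2, it ends at least $0.9b$ from $I_j$. By fact 1, the next drift period ends at least $b/2$ from $I_j$. By facts 3 and 2, the next sorting period again ends at least $0.9b$ from $I_j$. By induction, the robot is that far from $I_j$ when it arrives at the waypoint, which is a contradiction.

By fact 3, the $j$th sorting period thus begins within $3D_{2j}$ of $I_j$. The preceding drift period begins within $1/2+3D_{2j-2}$ of the center of $I_{j-1}$, or at $b_0$ when $j=1$. The cell $I_j$ lies on one side of that point. Let $\sigma_j=\pm1$ indicate the opposite side, which depends only on the waypoint. Fact 1 gives
$$\sigma_jS_j\le1/2+3(D_{2j-2}+D_{2j-1}+D_{2j}).$$
Summing over $j$ gives $\sum_j(\sigma_jS_j)_+\le k/2+6D$.

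The terms on the left are independent, with mean $\Theta(\sqrt n)$ and variance $O(n)$. By Chebyshev's and Azuma's inequalities, with probability tending to one their sum is $\Omega(k\sqrt n)$ and all $|S_j|\le b/4$. On that event, either $D>b/100$ or $D=\Omega(k\sqrt n)$. Since $k\sqrt n=o(b)$, we obtain $ED=\Omega(k\sqrt n)$. □

### D. Proof of Theorem 4

Let $s=\lceil(\ell\log\ell)^{1/3}\rceil$. As in Appendix B, we may work on a large torus, whose side we take to be a multiple of $s$. Partition it into a shifted grid of cubic tiles of side $s$.

Consider a run of non-localizing actions following an epoch. Let $\bar x_j$ be the position at that epoch plus the first $j$ controls. The features read at the $j$th step lie in the ball $B_j$ of radius $j/2+r$ around $\bar x_j$. Call a policy *tiled* if:

- every $s$th action is localizing, and the policy stops only at multiples of $s$;
- in each run of non-localizing actions, all the balls $B_j$ lie in one tile.

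*Tiled policies lose little.* Take a policy with expected cost at most $V(x,g)+1$. Whenever an action would violate these rules, use its localizing version and simulate the original observation. This leaves the trajectory unchanged. After arrival, steer in place until the next multiple of $s$.

Suppose the second rule forces a replacement $j$ steps after an epoch. Then a tile boundary lies within $2j+r$ of the position at that epoch. It therefore lies within $4j+r$ of each of the $j$ positions from which those steps start. Let $\rho_t$ be the distance from $X_t$ to the tile boundaries. The number of such replacements is at most $K\sum_{t<T}(1+\rho_t)^{-1}$.

Under a uniform random shift, each summand has mean at most $K\log s/s$. Hence, for some shift, there is a tiled policy with expected cost at most
$$\big(1+K\log s/s\big)V(x,g)+Ks.\tag{8}$$

*The coarse model.* Regard $s$ actions of a tiled policy as one step. Regard all features anchored in a tile as one feature, anchored at its center. Divide lengths and costs by $s$, and define arrival in the new units. Coarse steps have length at most $3/2$, cost in $[1,C]$, and range at most $r+2$. Every coarse time is an epoch. We check that Lemma 1 holds for this model.

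(a) Steering uses only localizing actions and can be prolonged to fill a coarse step. Re-aiming the first control leaves every $\bar x_j$ unchanged, so the policy remains tiled.

(b) The joint law of the observations in a non-localizing run and the position at the next epoch depends on only one tile. Conditioning on them changes only that tile's marginal. The readings at the epoch are taken at a known position and are independent across tiles. So the posterior remains a product over tiles and changes only locally.

(c) In a coarse step that starts within range of $A$, use only localizing actions. Substitute readings of the private copies, and simulate the original observation channels. This step is tiled, and it has the required law of positions and simulated observations.

Apart from Lemma 1, the Bellman equation, and the bounds on step length and cost, Lemmas 2–7 use the model only to handle blind stretches in Lemma 3. Here every stretch is a single step, so $|\xi_i|\le K$ and there are no times between epochs. Theorem 1 and Lemma 7 therefore hold in the coarse model, with constants independent of $s$.

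*Returning to the original model.* Apply Lemma 7 with $\lfloor\ell/s\rfloor$ in place of $\ell$. In the original units, it gives $k\le KV(x,g)/\ell$ policies of horizon at most $\ell/2$. Their total expected cost exceeds (8) by at most $Kk\sqrt{s\ell\log\ell}$.

Steering to within distance $1$ of each target, and moving the targets to milestones, adds $O(s+\sqrt\ell)$ steps and cost per edge. Since $V(x,g)\ge\ell/2$,
$$\frac{W_\ell(x,g)}{V(x,g)}\le1+K\Big(\frac{\log s}{s}+\sqrt{\frac{s\log\ell}{\ell}}\Big)\le1+K\Big(\frac{\log^2\ell}{\ell}\Big)^{1/3}.$$
The inequality $V\le W_\ell$ again follows from (1). □
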